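\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\vfi}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\re}{Re}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
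\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\title{Poisson statistics for the largest eigenvalues of inhomogeneous Gaussian matrices in the outlier regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\times n$ symmetric or Hermitian matrices with independent centered Gaussian entries and an arbitrary variance profile. Let $\sigma^2$ be the largest row sum of the variances and $\sigma_*^2$ the largest variance. Our only assumption is that the median of the largest eigenvalue exceeds the edge of the self-consistent spectrum by a fixed fraction of $\sigma+\sigma_*\sqrt{\log n}$. We prove that the rescaled point process of the largest eigenvalues is tight, and that each of its limit points is a Poisson process whose intensity is a mixture of exponentials. Up to a dilation, every mixture with rates in a compact subset of $(0,\infty)$ occurs. We also give a criterion for the Gumbel law. It holds, for instance, for the GOE restricted to any sequence of graphs of maximal degree $o(\log n)$.
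\end{abstract}

\noindent{\small\emph{Key words.} Inhomogeneous Gaussian matrices, Poisson statistics, extreme value theory.\\
\emph{Mathematics Subject Classification.} 60B20, 60G15, 60G70.}

\section{Introduction}

The largest eigenvalues of a random matrix can arise in two ways. In the classical Gaussian ensembles they stick to the edge of the bulk and repel each other. In sparse or inhomogeneous matrices, a rare configuration of entries may instead send them far from the bulk, and one then expects extreme value theory to apply.

An example is the tridiagonal model of Dumitriu and Edelman \cite{DE} for the Gaussian $\beta$-ensemble. This matrix $H$ has independent entries, $\mathcal N(0,2)$ on the diagonal and $\chi(i\beta)$, $1\le i<n$, next to it. In high temperature regimes with $n\beta<2$, Pakzad \cite{Pak} proved Poisson limits for the largest off-diagonal entries, and deduced that $\lam_{\max}(H)$ is of order $\sqrt{\log n}$. The eigenvalues of $H$ have an explicit joint density, and through it their extremes are also known to be Poisson \cite{Pak18,Lam}. Now, a $\chi(p)$ variable with $p<2$ is the modulus of a complex Gaussian variable with a random variance. So in the range of \cite{Pak}, $H$ is conditionally a Gaussian matrix with a very irregular variance profile. This suggests that the Poisson behavior owes nothing to the explicit density, and raises the question of its validity for \emph{all} profiles. We answer this question in the outlier regime defined by \eqref{hyp} below.

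Let $X=X_n\ne0$ be an $n\times n$ real symmetric or complex Hermitian matrix whose entries on and above the diagonal are independent centered Gaussian variables. In the complex case the off-diagonal entries are circularly symmetric. Let $\lam_1\ge\lam_2\ge\cdots$ be its eigenvalues, let $b_n$ be a median of $\lam_1$, and set
\[
S_{ij}:=\E|X_{ij}|^2,\qquad \sigma^2:=\max_i\sum_jS_{ij},\qquad \sigma_*^2:=\max_{i,j}S_{ij}.
\]
The bulk of the spectrum is described by the probability measures $\rho_1,\dots,\rho_n$ whose Stieltjes transforms solve the quadratic vector equation (see \cite{AEK})
\begin{equation}\label{QVE}
\frac1{m_i(z)}=z-\sum_jS_{ij}m_j(z),\qquad m_i(z)=\int\frac{\rho_i(dx)}{z-x}.
\end{equation}
We denote by $E_*$ the largest point of their supports. One has $\sigma\le E_*\le2\sigma$, and $E_*=2\sigma$ when all rows of $S$ have the same sum. Bandeira and van Handel \cite{BvH} proved that $\E\|X\|\le C(\sigma+\sigma_*\sqrt{\log n})$. We say that $X$ is in the \emph{outlier regime} when $\lam_1$ is detached from the bulk on this scale: for some $\delta_0>0$ and all large $n$,
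\begin{equation}\label{hyp}
b_n\ \ge\ E_*+\delta_0\big(\sigma+\sigma_*\sqrt{\log n}\big).
\end{equation}

For general profiles, previous work deals with the size of the norm \cite{BvH,LvHY} and with the presence or absence of outliers \cite{BBvH,ASTY}. First order asymptotics and large deviations are known for tridiagonal matrices with Gaussian tails \cite{DGM} and for sparse random graphs with Gaussian weights \cite{GN}. Poisson limits have been proved in models where one can describe what produces an extreme eigenvalue: a large entry \cite{Sos}, a vertex of high degree \cite{ADK}, or an optimal peak of the potential \cite{BK}. For an arbitrary profile we have no such description. An outlier may come from one entry, from one row, from a block of size $\log n$ in which no entry is unusually large, or from a continuum of competing shapes. To our knowledge, no limit theorem for the fluctuations was known in this generality.

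Here is our main result. Point processes are considered on $(-\infty,+\infty]$, so that their convergence includes that of the largest points.

\begin{Th}\label{main}
Assume \eqref{hyp}. Every subsequence has a further subsequence along which
\[
\sum_{j=1}^n\delta_{\frac{\log n}{b_n}(\lam_j-b_n)}
\]
converges in distribution to a Poisson point process. The mean number of points of the limit in $(y,\infty)$ is
\begin{equation}\label{mixture}
\Lambda(y)=\int e^{-\theta y}\,\pi(d\theta),
\end{equation}
where $\pi$ is a measure of mass $\log2$, supported in a compact subset of $(0,\infty)$ that depends only on $\delta_0$. In particular $\p\big(\frac{\log n}{b_n}(\lam_1-b_n)\le y\big)\to e^{-\Lambda(y)}$ along this subsequence.

Conversely, up to a dilation, every measure $\pi$ of mass $\log 2$ with compact support in $(0,\infty)$ arises from a sequence of matrices satisfying \eqref{hyp}.
\end{Th}

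The Gumbel law corresponds to a point mass $\pi$. Our second result gives a sufficient condition for it in terms of
\[
\varsigma^2:=\max_{|v|=1}\Var\ip v{Xv}\in[\sigma_*^2/2,\,2\sigma_*^2].
\]

\begin{Th}\label{gumbel}
Assume that $\sigma=o(\sigma_*\sqrt{\log n})$ and $b_n\ge(1-o(1))\,\varsigma\sqrt{2\log n}$. Then $b_n\sim\varsigma\sqrt{2\log n}$ and, with $a_n:=\sqrt{2\log n}/\varsigma$, the point process $\sum_j\delta_{a_n(\lam_j-b_n)}$ converges in distribution to the Poisson point process with intensity $(\log2)e^{-y}dy$.
\end{Th}

\begin{rmk}
No sparsity, homogeneity or geometric structure is assumed in Theorem \ref{main}. Subsequences are needed because the profiles for different $n$ are unrelated. Some condition of the type \eqref{hyp} is also needed: the GOE has no outlier, and a single dominant diagonal variance gives a Gaussian upper tail. We do not treat eigenvalues that stick to $E_*$, as they do for band matrices of width much larger than $\log n$ \cite{Sod}. Unlike the centerings in \cite{Pak}, ours is not explicit.
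\end{rmk}

The assumptions are easy to check in the following cases.

\begin{cor}\label{cor}
\begin{enumerate}
\item Let $G_n$ be any graph on $n$ vertices, with maximal degree $\Delta_n$. Let $X$ be real, with $S_{ii}=2$, $S_{ij}=1$ on the edges of $G_n$, and $S_{ij}=0$ elsewhere. If $\limsup\Delta_n/\log n<1$, Theorem \ref{main} applies. If $\Delta_n=o(\log n)$, Theorem \ref{gumbel} applies, with $a_n=\sqrt{\log n}$ and $b_n\sim2\sqrt{\log n}$.
\item If $S$ is invariant under a transitive group of permutations and $\sigma=o(\sigma_*\sqrt{\log n})$, Theorem \ref{gumbel} applies.
\item If $n\beta\le2$, the spectrum of $H$ is that of a Gaussian matrix with a random profile. Conditionally on this profile, Theorem \ref{gumbel} applies, with $a_n=\sqrt{\log n}$ and $b_n\sim2\sqrt{\log n}$.
\end{enumerate}
\end{cor}

\begin{proof}
With $\psi_i=|v_i|^2$, and $\kappa=2$ in the real case, $\kappa=1$ in the complex case,
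\begin{equation}\label{Q}
Q(v):=\Var\ip v{Xv}=\sum_iS_{ii}\psi_i^2+\kappa\sum_{i\ne j}S_{ij}\psi_i\psi_j .
\end{equation}
In the first case this gives $\varsigma^2=2$. Moreover $E_*\le2\sqrt{\Delta_n+2}$, and $\lam_1\ge\max_iX_{ii}$ gives $b_n\ge(2-o(1))\sqrt{\log n}$. Both claims follow.

In the second case, take a maximizer of $Q$ and erase its coordinates with $\psi_i<1/\log n$. This lowers $Q$ by at most $4\sigma^2/\log n=o(\varsigma^2)$, and leaves at most $\log n$ coordinates. By transitivity, one can choose greedily $n/\log^2n$ images of this vector with disjoint supports. Their quadratic forms are independent Gaussian variables, whence $b_n\ge(1-o(1))\varsigma\sqrt{2\log n}$.

In the third case, $\chi(p)^2$ has the law of $B\chi(2)^2$, where $B$ is an independent $\mathrm{Beta}(p/2,1-p/2)$ variable. The phases of the off-diagonal entries of a tridiagonal matrix do not affect its spectrum. We obtain a Hermitian Gaussian matrix with $S_{ii}=2$ and $S_{i,i+1}=2B_i\le2$. Hence $\varsigma^2=2$, and we conclude as in the first case.
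\end{proof}

Section \ref{sec:poisson} contains a Poisson limit for locally dependent weighted arrays. Section \ref{sec:local} is the core of the paper. There we move the entries along explicit flows, and show that a small submatrix is much less likely to have two eigenvalues near $b_n$ than one. This plays the role of Minami's estimate \cite{Min}, and it does not require knowing the probability of either event. In Section \ref{sec:islands} we show that, for a sparse profile, all outliers come from small submatrices, even when the underlying graph is an expander. Sections \ref{sec:main} and \ref{sec:gumbel} contain the proofs of the two theorems.

\section{Poisson limit for weighted arrays}\label{sec:poisson}

One eigenvalue will be seen from several sites, which share it according to some weights. We therefore need the following variant of \cite[Theorem 2.3]{Pak}, in the spirit of the Chen--Stein method \cite{AGG}. A \emph{test function} is a continuous $\vfi:\R\to[0,\infty)$ that vanishes near $-\infty$ and has a finite limit at $+\infty$.

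\begin{Prop}\label{poisson}
For each $n$, let $(w_x,\xi_x)_{x\le n}$ be random variables in $[0,1]\times\R$, and let $N_x\ni x$ be sets such that $(w_x,\xi_x)$ is independent of $(w_z,\xi_z)_{z\notin N_x}$. Let $\cG$ be an event, and $\nu$ an atomless measure on $\R$. Suppose that, for every $y\in\R$,
\begin{gather}
\sum_x\E[w_x;\,\xi_x>y]\to\nu((y,\infty))<\infty,\label{P1}\\
\max_x\sum_{z\in N_x}\p(\xi_z>y)\to0,\qquad\sum_x\p(\xi_x>y,\ \cG^c)\to0.\label{P2}
\end{gather}
Suppose also that on $\cG$, whenever $w_x>0$ and $\xi_x>y$, the set $C_x=\{z\in N_x:w_z>0,\ \xi_z>y-1\}$ satisfies, with deterministic errors uniform in $x$,
\begin{equation}\label{P3}
\sum_{z\in C_x}w_z=1+o(1),\qquad\max_{z\in C_x}|\xi_z-\xi_x|=o(1).
\end{equation}
Then $\E\exp\big(-\sum_xw_x\vfi(\xi_x)\big)\to\exp\big(-\int(1-e^{-\vfi})d\nu\big)$ for every test function $\vfi$.
\end{Prop}

\begin{proof}
Let $Y_x=w_x\vfi(\xi_x)$, $Y=\sum_xY_x$, $Y^{x}=\sum_{z\notin N_x}Y_z$ and $\mathcal L(s)=\E e^{-sY}$. On $\cG\cap\{Y_x>0\}$, \eqref{P3} gives $Y=Y^x+\vfi(\xi_x)+o(1)$. By \eqref{P2}, $\E e^{-sY^x}=\mathcal L(s)+o(1)$. Using independence and \eqref{P1}, we get uniformly in $s\in[0,1]$
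\[
-\mathcal L'(s)=\sum_x\E\big[Y_xe^{-s\vfi(\xi_x)}\big]\,\E e^{-sY^x}+o(1)=\mathcal L(s)\int\vfi e^{-s\vfi}d\nu+o(1).
\]
It remains to integrate from $\mathcal L(0)=1$.
\end{proof}

\section{Outliers of a small submatrix}\label{sec:local}

From now on $L:=\log n$ and $t:=b_n$. After multiplying $X$ by a scalar, \eqref{hyp} gives, for a fixed $\delta\in(0,1)$,
\begin{equation}\label{norm}
\sigma\le1,\qquad\sigma_*^2\le1/L,\qquad t\ge E_*+8\delta .
\end{equation}
We assume \eqref{norm} in this section and the next, and take $n$ large. Positive constants $c,C$ depend only on $\delta$ unless stated otherwise. We write $X_U$ for the principal submatrix indexed by $U$, and we call $U$ \emph{small} if $|U|\le\exp((\log L)^3)$. All estimates are uniform over small sets. We use Gaussian concentration and isoperimetry freely \cite{Led}. With the bound of \cite{BvH}, applied to the real and imaginary parts of the upper triangle, they give a constant $C_0$ such that
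\[
t\le C_0,\qquad \p(\|X\|>C_0)\le n^{-10},\qquad (\E\|X\|^L)^{1/L}\le C_0 .
\]

\begin{rmk}\label{facts}
Write $X=\sum_eg_eA_e$ with independent standard real Gaussian $g_e$. Each index $e$ is attached to a pair $i\le j$, and $A_e$ is a real multiple of $E_{ii}$, $E_{ij}+E_{ji}$ or $\mathrm i(E_{ij}-E_{ji})$. Thus \emph{$A_e$ has at most one positive and at most one negative eigenvalue}. The $A_e$ are orthogonal for the Hilbert--Schmidt product, and $\|A_e\|^2_{\HS}\le2/L$. Hence
\begin{equation}\label{bessel}
\Big\|\sum_ex_eA_e\Big\|^2_{\HS}\le\frac2L|x|^2,\qquad\sum_e|\Tr A_eM|^2\le\frac2L\|M\|_{\HS}^2 .
\end{equation}
Since $Q(v)=\sum_e\ip v{A_ev}^2$, the function $\sqrt{LQ}$ is $3$-Lipschitz on the unit sphere.

For a vector $h$ with entries in $[0,C]$, put $h_e=h_i+h_j$ and $\cS_h[M]=\sum_eh_eA_eMA_e$. We write $\cS$ when $h\equiv1/2$, so that $\cS[M]=\E XMX$. Viewing $h$ as a diagonal matrix, we have $\sum_eh_eg_eA_e=hX+Xh$. The off-diagonal entries of $\cS_h[M]$ are $(h_i+h_j)S_{ij}M_{ji}$ in the real case, and zero in the complex case. As $\sum_jS_{ij}^2\le1/L$, the Schur test gives, in operator norm,
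\begin{equation}\label{Sh}
\cS_h[M]=\diag\Big(\sum_j(h_i+h_j)S_{ij}M_{jj}\Big)_i+O\big(\|M\|/\sqrt L\big).
\end{equation}
It also gives $\|\cS[M]\|\le2\max_jM_{jj}$ when $M\ge0$. By \eqref{bessel}, $\|\cS_h[vv^*]\|\le C/L$ for a unit vector $v$. We use the same notation for submatrices.
\end{rmk}

\begin{rmk}\label{super}
Add a deterministic diagonal $a\ge0$ to the model, so that \eqref{QVE} becomes $m=(1+am+m\,Sm)/z$, with entrywise products. Suppose that a positive vector $\bar m$ satisfies
\begin{equation}\label{supersol}
1/\bar m+a+S\bar m\le z .
\end{equation}
Iterating the equation from $m=0$ gives polynomials in $1/z$ with nonnegative coefficients. They stay below $\bar m$, and they increase to the moment series of the $\rho_j$. So $\rho_j$ is supported in $[-z,z]$, and $\int(z-x)^{-1}\rho_j(dx)\le\bar m_j$. Note that \eqref{supersol} passes to submatrices.
\end{rmk}

A typical small submatrix has no outlier:

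\begin{lem}\label{free}
Let $U$ be small, $\alpha\in[0,1]$, $a\ge0$, and $\tilde X=(\diag(a)+\sqrt\alpha X)_U$. Suppose that \eqref{supersol} holds with $\alpha S$ in place of $S$ and with $z\le C$. Let $f$ be bounded by $C$ and $C$-Lipschitz, with $f(x)\le(z-x)^{-1}$ for $x<z$. Then
\[
\E\lam_1(\tilde X)\le z+o(1),\qquad\E f(\tilde X)_{jj}\le\bar m_j+o(1).
\]
\end{lem}

\begin{proof}
Let $\tilde\rho_j$ be the measures associated with $\tilde X$. The union of their supports is the spectrum of the free model of $\tilde X$. By \cite[Theorem 2.10]{BBvH}, with probability at least $1-e^{-s^2}$, the spectrum of $\tilde X$ lies within distance $C\big((\sigma\sigma_*)^{1/2}(\log|U|)^{3/4}+\sigma_*s\big)$ of this set. With Remark \ref{super}, this proves the first bound.

In the Wick expansion of $\E(\tilde X^p)_{jj}$, the terms whose graph is a tree sum to the $p$-th moment of $\tilde\rho_j$. Every other term has a cycle and is $O_p(\sigma_*^2)$. By the method of moments, $\E f(\tilde X)_{jj}=\int f\,d\tilde\rho_j+o(1)$, and Remark \ref{super} gives the second bound.
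\end{proof}

\emph{For the rest of this section, $U$ is a fixed small set. We write $X$ for $X_U$, and $\lam_j,v_j$ for its eigenvalues and orthonormal eigenvectors}, with $\lam_j=-\infty$ for $j>|U|$. The quantities $t$, $E_*$ and $m(z)$ still refer to the full matrix.

The sum $\lam_1+\dots+\lam_k$ is $\sqrt{2k/L}$-Lipschitz in $g$. Its mean is at most $k(E_*+2\delta)$, by Lemma \ref{free} with $\bar m=m(E_*+\delta)$. Therefore
\begin{equation}\label{kyfan}
\p(\lam_k>t-2\delta)\le n^{-4k\delta^2}.
\end{equation}
Let $\Psi$ be the standard Gaussian tail function. By \eqref{kyfan}, $\p(\lam_1>t)=\Psi(\zeta)$ with $\zeta\ge c\sqrt L$. Isoperimetry then yields, for $s\ge0$,
\begin{equation}\label{iso}
\p(\lam_1>t+s)\le\Psi\big(\zeta+s\sqrt{L/2}\big)\le n^{-cs}\,\p(\lam_1>t).
\end{equation}

We now introduce the flows. Fix $k\ge1$. On the open set $\{\lam_k>\lam_{k+1}\}$, let $P$ be the projection on the span of $v_1,\dots,v_k$. A \emph{frame} is a $|U|\times k$ matrix $F$ whose columns form an orthonormal basis of this span. We equip the manifold of pairs $(g,F)$ with the measure $\mu$ under which $g$ is Gaussian and $F$ is uniform given $g$. Its total mass is at most $1$. For a self-adjoint $k\times k$ matrix $\Theta$ and a vector $h$ as in Remark \ref{facts}, let $\Phi_s$ be the flow
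\begin{equation}\label{flow}
\dot g_e=V_e:=L\,h_e\Tr(\Theta F^*A_eF),\qquad\dot F=\dot PF .
\end{equation}
The second equation is Kato's parallel transport \cite{Kato}. Since $P\dot PP=0$, it maps frames to frames, and
\begin{equation}\label{compress}
\frac d{ds}F^*XF=F^*\dot XF .
\end{equation}

\begin{lem}\label{liouville}
On any measurable set $\cA$ where $\Phi_s$ is defined,
\[
\mu(\Phi_s\cA)=\int_\cA\exp\Big(L\int_0^s\cD\circ\Phi_{s'}\,ds'\Big)d\mu,
\]
where
\begin{equation}\label{div}
\cD:=2\re\sum_eh_e\Tr\big(\Theta F^*A_e(\partial_eP)F\big)-\Tr\big(\Theta F^*(hX+Xh)F\big).
\end{equation}
On the region where $\|X\|\le C_0+1$ and $\lam_k-\lam_{k+1}\ge\gamma/2$, one has
\[
\|\dot X\|+\|\dot F\|\le C|V|/\sqrt L\le C,
\]
and $\cD$ is bounded and Lipschitz in $(X,F)$ for the operator norm. These constants depend only on $\delta$, $\gamma$, $k$ and $\|\Theta\|$.
\end{lem}

\begin{proof}
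Let $\hat\partial_e$ be the vector field that translates $g_e$ at unit speed and moves $F$ by $(\partial_eP)F$. Its flow commutes with the right action of the orthogonal or unitary group on frames. It therefore preserves the product of Lebesgue measure and the uniform measure on frames. Consequently, the divergence of $\sum_eV_e\hat\partial_e$ with respect to $\mu$ is $\sum_e(\hat\partial_eV_e-g_eV_e)=L\cD$. The first claim is Liouville's formula.

Let $G=(z-X)^{-1}$, and take a contour of bounded length around $\lam_1,\dots,\lam_k$, at distance at least $\gamma/4$ from the spectrum. Then
\[
\dot P=\frac1{2\pi\mathrm i}\oint G\dot XG\,dz,\qquad\sum_eh_eA_e\,\partial_eP=\frac1{2\pi\mathrm i}\oint\cS_h[G]\,G\,dz .
\]
The remaining claims follow from these formulas, \eqref{bessel} and $\|\cS_h[M]\|\le C\|M\|$.
\end{proof}

A suitable choice of $h$ makes the divergence negative. Let $m=m(t)$, and put
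\begin{equation}\label{h}
h^*_i:=-\frac{m_i'(t)}{m_i(t)}\in\Big[\frac1{t+E_*},\frac1{t-E_*}\Big].
\end{equation}
Differentiating \eqref{QVE} gives $h^*/m=1+S(h^*m)$. Using \eqref{QVE} once more,
\begin{equation}\label{hid}
\sum_j(h^*_i+h^*_j)S_{ij}m_j=t\,h^*_i-1 .
\end{equation}
Let $k_0=\lceil2/\delta^2\rceil$ and $f(x)=1/(t-\min(x,t-2\delta))$. Let $\cE$ be the event that
\[
\|X\|\le C_0,\qquad\lam_{k_0}\le t-2\delta,\qquad\sum_{j\in U}(h^*_i+h^*_j)S_{ij}f(X)_{jj}\le t\,h^*_i-\frac9{10}\quad\text{for all }i\in U.
\]
The last sum has mean at most $th_i^*-1+o(1)$, by Lemma \ref{free} and \eqref{hid}. It is $C/L$-Lipschitz in $g$, because $X\mapsto f(X)$ is Lipschitz for the Hilbert--Schmidt norm and $\sum_jS_{ij}^2\le1/L$. With \eqref{kyfan}, we get $\p(\cE^c)\le n^{-5}$.

\begin{lem}\label{drift}
There is a constant $\eta_0\in(0,\delta/2)$ with the following property. Fix $\gamma>0$ and $k<k_0$, and take $h=h^*$ and $\Theta=E_{11}$. Suppose that $\cE$ holds and $\lam_k-\lam_{k+1}\ge\gamma$. Suppose also that the first column $v$ of $F$ is a combination of eigenvectors with eigenvalues in $[t-\eta_0,t+\eta_0]$. Then $\cD\le-3/2$ for $n$ large.
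\end{lem}

\begin{proof}
First order perturbation theory gives
\[
(\partial_eP)v=\sum_{a\le k}\ip{v_a}v\,R_aA_ev_a,\qquad R_a=\sum_{j>k}\frac{v_jv_j^*}{\lam_a-\lam_j}.
\]
Fewer than $k_0$ terms of $R_a$ have $\lam_j>t-2\delta$, and they contribute $O(1/(\gamma L))$ to $\cS_h[R_a]$. When $|\lam_a-t|\le\eta_0$, the other terms sum to $R+O(\eta_0)$, where $R$ is their sum with $t$ in place of $\lam_a$. Note that $R\le f(X)$. With $\psi_i=|v(i)|^2$, \eqref{Sh} and the definition of $\cE$ give
\[
\cD=2\ip v{\cS_h[R]v}-2t\sum_ih_i\psi_i+O(\eta_0)+o(1)\le-\frac95+C\eta_0+o(1).
\]
The constant $C$ does not depend on $\gamma$, so it suffices to take $\eta_0$ small.
\end{proof}

Put $\gamma_0=\delta/k_0$. On $\cE$, the interval $(t-2\delta,t-\delta)$ contains fewer than $k_0$ eigenvalues. Hence, if $\lam_1>t-\delta$, there is an index $k$ such that
\begin{equation}\label{gap}
1\le k<k_0,\qquad\lam_k-\lam_{k+1}\ge\gamma_0,\qquad\lam_{k+1}\le t-\delta .
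\end{equation}
The next lemma says that an outlier is as sensitive to the entries as \eqref{bessel} allows. Otherwise the flow would expand the measure enormously while hardly moving the matrix.

\begin{lem}\label{core}
There is a constant $\eps>0$ such that the following holds with probability at least $1-n^{-3}$. Every unit vector $v$ in the span of the eigenvectors with eigenvalues in $[t-\eta_0,t+\eta_0]$ satisfies $LQ(v)\ge\eps$.
\end{lem}

\begin{proof}
Fix $k$. Consider the event that $\cE$ and \eqref{gap} hold and that some such $v$ has $LQ(v)<\eps$. Let $\cA$ be the set of pairs $(g,F)$ such that $g$ is in this event and the first column $u$ of $F$ is within $\sqrt\eps$ of such a $v$. The probability of the event is at most $C_\eps\,\mu(\cA)$.

Run the flow with $h=h^*$ and $\Theta=E_{11}$ backwards from $\cA$, and set $q=\sqrt{LQ(u)}$. Initially $q\le4\sqrt\eps$. Here $|V|/\sqrt L\le Cq$, so Lemma \ref{liouville} gives
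\[
\|\dot X\|+\|\dot F\|\le Cq,\qquad|\dot q|\le Cq .
\]
By Gronwall's lemma, if $\eps$ is small, the flow exists on the time interval $[-4,0]$ and moves $(X,F)$ by at most $C\sqrt\eps$. By Lemmas \ref{liouville} and \ref{drift}, $\cD\le-3/2+C\sqrt\eps\le-1$ all along. Therefore $1\ge\mu(\Phi_{-4}\cA)\ge n^4\mu(\cA)$. We conclude by summing over $k$.
\end{proof}

We come to the main estimate. We split a double outlier by a deformation that raises the largest eigenvalue in \emph{both} time directions. Using both directions cancels the first order of the Jacobian, as in Pfister's proof of the Mermin--Wagner theorem \cite{Pfi}.

\begin{Prop}\label{minami}
There is a constant $\eta\in(0,\eta_0)$ such that, for every small $U$,
\[
\p\big(\lam_2>t-\eta\ \text{ or }\ \lam_1>t+\eta\big)\le n^{-c}\,\p(\lam_1>t)+n^{-2}.
\]
\end{Prop}

\begin{proof}
Let $s$ be a small constant, chosen at the end, and let $\eta=s^2$. By \eqref{iso}, it suffices to treat the event that $t-\eta<\lam_2\le\lam_1\le t+\eta$ and that $\cE$ and the conclusion of Lemma \ref{core} hold. On this event \eqref{gap} holds for some $k\ge2$.

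\emph{Choice of the deformation.} Let $C_e=(\ip{v_a}{A_ev_b})_{a,b\le2}$. On the Euclidean space of self-adjoint $2\times2$ matrices, which has dimension $3$ or $4$, define
\[
\cQ M=L\sum_eC_e\Tr(C_eM).
\]
By \eqref{bessel}, its eigenvalues satisfy $2\ge q_1\ge q_2\ge\dots\ge0$. We claim that $q_2\ge\eps/12$.

Let $M_1$ be a unit eigenvector for $q_1$, and write $C_e=c_eM_1+C_e'$ with $C'_e$ orthogonal to $M_1$. Then $L\sum_e\|C_e'\|_{\HS}^2\le3q_2$. Let $\alpha$ be a unit vector of length two that minimizes $|\ip\alpha{M_1\alpha}|$, and let $d$ be the minimum. By Remark \ref{facts}, $C_e$ is neither positive definite nor negative definite, so its quadratic form vanishes at some unit vector. Evaluating there gives $|c_e|d\le\|C_e'\|_{\HS}$. Hence $|\ip\alpha{C_e\alpha}|\le2\|C'_e\|_{\HS}$, and
\[
\eps\le LQ(\alpha_1v_1+\alpha_2v_2)=L\sum_e\ip\alpha{C_e\alpha}^2\le12q_2,
\]
as claimed.

The span of the first two eigenvectors of $\cQ$ contains a traceless $T$ with $\|T\|_{\HS}=1$. Its eigenvalues are $\pm1/\sqrt2$, and $T=\cQ\Theta_0$ with $\|\Theta_0\|_{\HS}\le12/\eps$. Fix a finite $\frac1{20}$-net of the ball of radius $12/\eps$. Some $\Theta$ in this net satisfies $\|\cQ\Theta-T\|\le1/10$. Thus both $\cQ\Theta$ and $-\cQ\Theta$ have an eigenvalue larger than $3/5$.

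\emph{Comparison of probabilities.} Fix $k$ and an element $\Theta$ of the net, and restrict to the part of our event where they are admissible. Let $\cA$ be the set of pairs $(g,F)$ over this part for which the first two columns of $F$ are within $\eta$ of $v_1$ and $v_2$. The probability of this part is at most $C_\eta\,\mu(\cA)$.

Complete $\Theta$ by zeros to a $k\times k$ matrix, and run \eqref{flow} with $h\equiv1/2$. By \eqref{compress} and Lemma \ref{liouville}, the upper left $2\times2$ block of $F^*XF$ at time $\pm s$ equals
\[
tI\pm s\,\cQ\Theta+O(s^2).
\]
So, for $s$ small, $\lam_1>t+s/2$ on both $\Phi_s\cA$ and $\Phi_{-s}\cA$. The two Jacobians are $\exp(\pm Ls\cD+O(Ls^2))$, with $\cD$ evaluated at time $0$. Their sum is at least $2n^{-Cs^2}$. With \eqref{iso}, this gives
\[
\mu(\cA)\le n^{Cs^2}\,\p(\lam_1>t+s/2)\le n^{Cs^2-cs}\,\p(\lam_1>t).
\]
Here $c$ and $C$ do not depend on $s$. We choose $s<c/(2C)$ and sum over the boundedly many pairs $(k,\Theta)$.
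\end{proof}

Finally, we describe the law of an isolated outlier on the scale $1/L$. Put $\xi=L(\lam_1-t)$ and
\[
\cR:=\cE\cap\{\lam_2\le t-\eta,\quad t-\eta/2<\lam_1\le t+\eta,\quad LQ(v_1)\ge\eps\}.
\]
By Lemma \ref{core} and Proposition \ref{minami},
\begin{equation}\label{pU}
p_U:=\p(\lam_1>t-\eta/2,\ \cR^c)\le n^{-c}\,\p(\lam_1>t)+2n^{-2}.
\end{equation}
On $\cR$, take $k=1$, $\Theta=1$ and $h=h^*$, and define
\begin{equation}\label{theta}
\theta:=-\frac{\cD}{\mathsf q},\qquad \mathsf q:=L\sum_eh_e\ip{v_1}{A_ev_1}^2 .
\end{equation}
We have $c\le\mathsf q\le C$ by \eqref{h}. Lemmas \ref{liouville} and \ref{drift}, with $\gamma=\eta/2$, then give $c\le\theta\le C$.

\begin{lem}\label{shift}
Fix $y\in\R$. On $\cR$ there is a unit vector $v'$ with $|v'-v_1|=O(1/L)$ such that, for every measurable $\omega$ with values in $[0,1]$ that depends only on the moduli of the coordinates,
\[
\E[\omega(v_1);\,\xi>y]=\E\big[\omega(v')\big(e^{-\theta y}+O(1/L)\big);\,\cR,\ \xi>0\big]+O(p_U).
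\]
The implicit constants depend only on $\delta$ and $y$.
\end{lem}

\begin{proof}
For $k=1$ the field $V$ is a function of $g$ alone, and $\dot\lam_1=\mathsf q$ by \eqref{compress}. So the field $V/\mathsf q$ moves $\lam_1$ at unit speed. The derivative of $\mathsf q$ along $V$ is bounded. Hence the divergence of $V/\mathsf q$ for the Gaussian measure is $-L\theta+O(1)$, and $\theta$ is Lipschitz along its flow.

Let $\Phi$ be this flow at time $y/L$. On $\cR$, the map $\Phi$ adds $y$ to $\xi$, sends $v_1$ to some $v'=v_1+O(1/L)$, and has Jacobian $e^{-\theta y}+O(1/L)$. The expectation on the right is thus the integral of $\omega(v_1)$ over $\Phi(\cR\cap\{\xi>0\})$, which is a subset of $\{\xi>y\}$.

A point of $\{\xi>y\}$ outside this subset either lies in $\cR^c$, or lies in $\cR$ and is the image under $\Phi$ of a point of $\cR^c\cap\{\xi>0\}$. The inverse flow from $\cR$ has Jacobian bounded below, so both sets have probability $O(p_U)$.
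\end{proof}

\section{Reduction to islands}\label{sec:islands}

We return to the full matrix $X$. In this section we assume, besides \eqref{norm}, that
\begin{equation}\label{sparse}
\text{each row of $S$ has at most $2L^{20}$ nonzero entries.}
\end{equation}
This assumption will be removed in Section \ref{sec:main}. Distances and balls $B(x,r)$ refer to the graph whose edges are the pairs with $S_{ij}>0$. Balls of radius $O(\log L)$ are small. Let $r=\lceil K\log L\rceil$, where $K$ is a large constant.

On an expander, a matrix may have a large eigenvalue that no small ball detects. We rule this out by adding the randomness in small increments and discarding the bad sites after each one. The argument is modelled on the barrier method \cite{BSS} and on the method of characteristics \cite{vSW}.

\begin{lem}\label{barrier}
On an enlarged probability space, there is a random set $\Gamma$ such that
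\[
\p\big(\lam_1(X_{\Gamma^c})>t-3\delta\big)\le n^{-2},\qquad\max_x\p(x\in\Gamma)\le n^{-c},
\]
and such that the events $\{x\in\Gamma\}$ are independent for sites at mutual distances larger than $2r$.
\end{lem}

\begin{proof}
Let $z_0=E_*+\delta$, $m=m(z_0)$ and $D=\diag(Sm)$, so that $0\le D\le z_0$. Let $1/\tau$ be a large integer constant, and let $Y_1,Y_2,\dots$ be independent copies of $X$. Put
\[
X^{(k)}=(1-k\tau)D+\sqrt\tau\,(Y_1+\dots+Y_k),\qquad0\le k\le1/\tau,
\]
and realize $X$ as $X^{(1/\tau)}$. Outside an event of probability $n^{-9}$, all the $X^{(k)}$ and $Y_k$ have norm at most $C_1:=2C_0$.

Call $x$ \emph{bad at time $k$} if, for $B=B(x,r)$,
\[
\lam_1(X^{(k)}_B)>z_0+\delta\qquad\text{or}\qquad\big((z_0+3\delta-X^{(k)}_B)^{-1}\big)_{xx}>m_x+\delta/4 .
\]
For each $k$, the vector $m$ satisfies \eqref{supersol} at $z_0$ for the model $X^{(k)}$. Apply Lemma \ref{free} with $f(u)=1/(z_0+3\delta-\min(u,z_0+\delta))$. By concentration, $x$ is bad with probability at most $n^{-c}$. Let $W_k$ be the set of sites that are not bad at any time up to $k$, and let $\Gamma=W_{1/\tau}^c$. The last two claims are then clear. For the first, we show by induction, losing probability $O(n^{-9})$ at each step, that
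\begin{equation}\label{induction}
\lam_1\big(X^{(k)}_{W_k}\big)\le z_0+3\delta+k\tau\delta .
\end{equation}
This holds for $k=0$, and for $k=1/\tau$ the right side is at most $t-3\delta$.

Condition on $Y_1,\dots,Y_k$, assume \eqref{induction}, and call its right side $z$. Restrict all matrices to $W_k$, and write $A=X^{(k)}$ and $Y=Y_{k+1}$. Let $P$ be the spectral projection of $A$ on $(z_0+2\delta,\infty)$. Let $R$ be the inverse of $z-A$ on the range of $1-P$, extended by zero. Then $0\le R\le1/\delta$.

\emph{The diagonals of $P$ and $R$.} Let $x\in W_k$ and $B=B(x,r)$. For $p\le r$, the entry $((A+C_1)^p)_{xx}$ does not change when $A$ is restricted to $B\cap W_k$. That restriction has no eigenvalue above $z_0+\delta$. Hence, for $K$ large,
\[
P_{xx}\le\Big(\frac{C_1+z_0+\delta}{C_1+z_0+2\delta}\Big)^r\le L^{-20}.
\]
Next, expand $R=\sum_{p\ge0}(1-P)(A+C_1)^p(z+C_1)^{-p-1}$. The terms with $p>r$ contribute $o(1)$, and in the others we bound $1-P$ by $1$. This gives $R_{xx}\le((z-A_{B\cap W_k})^{-1})_{xx}+o(1)$. A diagonal entry of a positive resolvent increases when the domain grows and when $z$ decreases. So $R_{xx}\le m_x+\delta/4+o(1)$. By Remark \ref{facts},
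\begin{equation}\label{SP}
\|\cS[P]\|\le2L^{-20},\qquad\cS[R]\le D+\delta/4+o(1).
\end{equation}

\emph{The new increment on the range of $P$.} We claim that, with probability at least $1-n^{-10}$,
\begin{equation}\label{noise}
\|PYP\|\le1/L,\qquad\|P(YRY-\cS[R])P\|\le1/L .
\end{equation}
Write $[M]=(\E\|M\|^L)^{1/L}$. For matrices $B_e$ of size at most $n$, the bound on Gaussian series \cite[Theorem 1.5]{Tro} gives
\[
\Big[\sum_eg_eB_e\Big]\le C\sqrt L\,\max\Big(\Big\|\sum_eB_eB_e^*\Big\|,\Big\|\sum_eB_e^*B_e\Big\|\Big)^{1/2}.
\]
With \eqref{SP}, we get $[PYP]\le CL^{-9}$. Let $Y'$ be an independent copy of $Y$. By Jensen's inequality and the rotation $(Y,Y')\mapsto(Y+Y',Y-Y')/\sqrt2$,
\[
[P(YRY-\cS[R])P]\le[P(YRY-Y'RY')P]\le2[PYRY'P].
\]
Given $Y'$, apply the bound on Gaussian series with $B_e=PA_eRY'P$. We have
\[
\Big\|\sum_eB_e^*B_e\Big\|\le C\|Y'\|^2\|\cS[P]\|,\qquad\Big\|\sum_eB_eB_e^*\Big\|\le\|\cS[RY'PY'R]\|\le2\max_j|PY'R\,\mathbf e_j|^2,
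\]
where $(\mathbf e_j)$ is the standard basis. Each $PY'R\,\mathbf e_j$ is a centered Gaussian vector of mean square $\ip{R\mathbf e_j}{\cS[P]R\mathbf e_j}\le CL^{-20}$. So the maximum of their norms has $L$-th moment at most $(C\sqrt L\,L^{-10})^L$. It follows that $[PYRY'P]\le CL^{-9}$, and Markov's inequality proves \eqref{noise}.

\emph{The induction step.} Decompose a unit vector as $u=p+q$, with $p=Pu$. We have $\ip p{(A-z)p}\le0$ and $\ip q{(z-A)q}\ge\delta|q|^2$. Using also $2\tau|p||q|\le\tau^{3/2}+\sqrt\tau|q|^2$ and \eqref{noise}, we obtain
\begin{align*}
\ip u{(A+\sqrt\tau Y-\tau D-z)u}
&\le-(1-C\sqrt\tau)\ip q{(z-A)q}+2\sqrt\tau\re\ip q{Yp}\\
&\qquad-\tau\ip p{Dp}+C\tau^{3/2}+o(1)\\
&\le\tau\ip p{(YRY-D)p}+C\tau^{3/2}+o(1).
\end{align*}
The second inequality comes from maximizing over $q$. By \eqref{SP} and \eqref{noise}, the result is at most $\tau\delta/4+C\tau^{3/2}+o(1)$, which is less than $\tau\delta$ for $\tau$ small. Since $W_{k+1}\subset W_k$, this proves \eqref{induction} at time $k+1$.
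\end{proof}

Let $\Omega$ be the set of sites within distance $r$ of $\Gamma$. We call its connected components $\Omega_i$ the \emph{islands}, so that $X_\Omega=\bigoplus_iX_{\Omega_i}$.

\begin{Prop}\label{islands}
There is an integer $\ell=O(\log L)$ such that the following holds with probability at least $1-n^{-1}$.
\begin{enumerate}
\item[(a)] Each island is contained in $B(x,\ell)$ for each of its points $x$.
\item[(b)] If $\lam_j(X)>t-\delta$, then $0\le\lam_j(X)-\lam_j(X_\Omega)\le L^{-10}$.
\item[(c)] Let $W$ be any set, and $v$ a unit eigenvector of $X_W$ with eigenvalue above $t-\delta$. The restriction of $v$ to the sites at distance at least $r$ from $\Gamma$ has norm at most $L^{-10}$.
\end{enumerate}
\end{Prop}

\begin{proof}
Take $\ell=5kr$, with $k$ a large constant. If (a) fails at $x$, the island of $x$ has points at distances $5r,10r,\dots,5kr$ from $x$. Then $B(x,\ell+r)$ contains $k$ points of $\Gamma$ at mutual distances at least $3r$. By Lemma \ref{barrier}, the probability that this happens for some $x$ is at most $n^{1+o(1)-ck}$.

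Now suppose that $\|X\|\le C_0$ and $\lam_1(X_{\Gamma^c})\le t-3\delta$. For $z\ge t-2\delta$ and any $W$, the series
\begin{equation}\label{neumann}
(z-X_{W\setminus\Gamma})^{-1}=\sum_{p\ge0}\frac{(X_{W\setminus\Gamma}+C_0)^p}{(z+C_0)^{p+1}}
\end{equation}
converges at a uniform geometric rate. An eigenvector as in (c), with eigenvalue $z$, satisfies
\[
v|_{W\setminus\Gamma}=(z-X_{W\setminus\Gamma})^{-1}X_{W\setminus\Gamma,W\cap\Gamma}\,v|_{W\cap\Gamma}.
\]
Only the terms with $p\ge r-1$ reach distance $r$ from $\Gamma$. This gives (c) for $K$ large.

For $W\supset\Gamma$, the number of eigenvalues of $X_W$ above $z$ equals the number of negative eigenvalues of the Schur complement
\[
T_W(z)=z-X_\Gamma-X_{\Gamma,W\setminus\Gamma}(z-X_{W\setminus\Gamma})^{-1}X_{W\setminus\Gamma,\Gamma},
\]
and $T_W'(z)\ge I$. The terms of \eqref{neumann} with $p<r$ contribute equally to $T_\Omega$ and to $T_{\{1,\dots,n\}}$. So these two matrices differ by at most $L^{-10}$ in norm. This gives the upper bound in (b), and interlacing gives the lower bound.
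\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:main}

We first treat sparse profiles, by checking the hypotheses of Proposition \ref{poisson}.

\begin{Prop}\label{sparsecase}
Assume \eqref{norm} and \eqref{sparse}. Every subsequence has a further subsequence along which $\sum_j\delta_{L(\lam_j-t)}$ converges to a Poisson process with intensity given by \eqref{mixture}, where $\pi$ has mass $\log2$ and support in $[c,C]$.
\end{Prop}

\begin{proof}
For each site $x$, let $\lam^x$ and $v^x$ be the largest eigenvalue of $X_{B(x,\ell)}$ and an associated unit eigenvector. Let $\cR_x$, $p_x$ and $\theta_x$ be the objects of Section \ref{sec:local} for $U=B(x,\ell)$. Put $\xi_x=L(\lam^x-t)$ and $N_x=B(x,2\ell)$.

\emph{The good event.} Color the sites with $n^{o(1)}$ colors so that the balls $B(x,3\ell)$ of a given color are disjoint. The corresponding submatrices are independent, and $\p(\lam_1(X)\le t)\ge1/2$. By interlacing, the probabilities $\p(\lam_1(X_{B(x,3\ell)})>t)$ sum to at most $\log2$ over each color. Hence
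\begin{equation}\label{rare}
\sum_x\p\big(\lam_1(X_{B(x,3\ell)})>t\big)\le n^{o(1)},\qquad\sum_xp_x\le n^{-c},
\end{equation}
where the second bound uses \eqref{pU}. Let $\cG$ be the event that $\|X\|\le C_0$, that the conclusions of Proposition \ref{islands} hold, and that for every $x$
\[
\lam_2(X_{B(x,3\ell)})\le t-\eta,\qquad\text{and}\qquad\lam^x>t-\eta/2\ \Longrightarrow\ \cR_x .
\]
By Proposition \ref{minami} and \eqref{rare}, $\p(\cG^c)\le n^{-c}$.

Fix $y$, and let $Z=\#\{x:\xi_x>y\}$. Lemma \ref{shift} with $\omega=1$ and \eqref{rare} give $\E Z\le n^{o(1)}$. By local dependence, $\E Z^2\le(\E Z)^2+\max_x|N_x|\,\E Z\le n^{o(1)}$. Therefore
\begin{equation}\label{offG}
\E[Z;\,\cG^c]\le n^{-c}.
\end{equation}
Together with \eqref{kyfan}, this proves \eqref{P2}.

\emph{The weights.} Let $c_0=\eps/6$. For a unit vector $v$, with $\psi_z=|v(z)|^2$, set
\[
\omega_x(v)=\frac{(\psi_x-c_0/L)_+}{\max\big(c_0,\sum_z(\psi_z-c_0/L)_+\big)},\qquad\bar\omega_x(v)=\psi_x\,\one_{\{\psi_x\ge c_0/(2L)\}} .
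\]
Then $\omega_x\le\bar\omega_x/c_0$. If $\omega_x(v)$ or $\omega_x(v')$ is nonzero and $|v-v'|=O(1/L)$, then $|v(x)|\ge\sqrt{c_0/(2L)}$. It follows that
\begin{equation}\label{stable}
|\omega_x(v)-\omega_x(v')|\le C\sqrt L\,|v-v'|\,\bar\omega_x(v)\qquad\text{when }|v-v'|=O(1/L).
\end{equation}
Moreover, by \eqref{Q} and \eqref{norm},
\[
LQ(v)\le2L\ip\psi{S\psi}\le2\sum_z(\psi_z-c_0/L)_++2c_0 .
\]
So $\sum_x\omega_x(v)=1$ as soon as $LQ(v)\ge4c_0$. We define $w_x=\omega_x(v^x)$ and $\bar w_x=\bar\omega_x(v^x)$.

\emph{Matching sites and islands.} We work on $\cG$. Let $\mu_i$ and $u_i$ be the largest eigenvalue of $X_{\Omega_i}$ and an associated unit eigenvector. Call the island \emph{active} if $\mu_i>t-\eta/2$. By (a) and interlacing, an island has at most one eigenvalue above $t-\eta$. For the same reason, each $N_x$ meets at most one active island. By (b), the largest eigenvalues of $X$ are, up to $L^{-10}$, the numbers $\mu_i$ of the active islands.

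Let $\Omega_i$ be active and $x\in\Omega_i$. By (c), $|(X-\mu_i)u_i|\le CL^{-10}$. The ball $B(x,\ell)$ contains $\Omega_i$, and $X_{B(x,\ell)}$ has exactly one eigenvalue above $t-\eta$. Hence, up to a phase,
\[
|\lam^x-\mu_i|+|v^x-u_i|\le CL^{-10}.
\]
As $\cR_x$ holds, $LQ(u_i)\ge\eps-o(1)\ge4c_0$. By \eqref{stable},
\begin{equation}\label{sumone}
\sum_{x\in\Omega_i}w_x=1+o(1),\qquad\sum_{x\in\Omega_i}\bar w_x\le2 .
\end{equation}

Conversely, suppose that $\bar w_x>0$ and $\lam^x>t-\eta/4$. Then $|v^x(x)|\ge1/L$, so by (c) the site $x$ lies in an island $\Omega_i$. The restriction $u$ of $v^x$ to $\Omega_i$ has norm at least $1/L$. The neighbors of $\Omega_i$ lie outside $\Omega$, so (c) also gives $|(X_{\Omega_i}-\lam^x)u|\le CL^{-10}$. Thus $\Omega_i$ is active.

These facts prove \eqref{P3}. They also show that, on $\cG$,
\begin{equation}\label{bar}
\sum_x\bar w_x\one_{\{\xi_x>0\}}\le3\sum_xw_x\one_{\{\xi_x>-1\}} .
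\end{equation}

\emph{The intensity.} Let $\Lambda_n(y)=\sum_x\E[w_x;\,\xi_x>y]$ and
\[
\pi_n=\sum_x\E\big[w_x\,\delta_{\theta_x};\,\cR_x,\ \xi_x>0\big],
\]
a measure on $[c,C]$ whose mass we denote by $|\pi_n|$. Sum Lemma \ref{shift} over $x$, with $\omega=\omega_x$. Using \eqref{stable}, \eqref{bar}, \eqref{offG} and \eqref{rare}, we find
\[
\Lambda_n(y)=\int e^{-\theta y}\pi_n(d\theta)+O(L^{-1/2})\Lambda_n(-1)+o(1).
\]
Taking $y=-1$ shows that $\Lambda_n(-1)\le C|\pi_n|+o(1)$. So the total error is $o(1+|\pi_n|)$.

Next, $|\pi_n|$ is bounded. Indeed, $Y=\sum_xw_x\one_{\{\xi_x>1\}}$ has mean $\Lambda_n(1)$. By local dependence, \eqref{P3} and \eqref{offG}, its variance is at most $2\Lambda_n(1)+o(1)$. If $|\pi_n|\to\infty$ along a subsequence, then $\Lambda_n(1)\to\infty$ and $\p(Y>0)\to1$. This contradicts $\p(\lam_1(X)\le t)\ge1/2$.

We may thus extract a subsequence along which $\pi_n\to\pi$, and then \eqref{P1} holds with the intensity \eqref{mixture}. By \eqref{sumone}, the number of islands with $L(\mu_i-t)>y$ is tight for every $y$. So the matching above gives, for every test function,
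\[
\sum_j\vfi(L(\lam_j-t))-\sum_xw_x\vfi(\xi_x)\longrightarrow0\quad\text{in probability.}
\]
Proposition \ref{poisson} now gives convergence to the Poisson process. The limit law of $L(\lam_1-t)$ is continuous and $t$ is a median, so $|\pi|=\log2$.
\end{proof}

To pass to a general profile we use the following case of the universality theorem of Brailovskaya and van Handel \cite[Theorem 2.6]{BrvH}. Let $M$ be the sum of a deterministic self-adjoint $n\times n$ matrix and of independent centered self-adjoint matrices of norm at most $\varrho$. Let $\tilde M$ be an independent Gaussian matrix with the same mean and covariance. Suppose that $\|\E(M-\E M)^2\|\le1$, and that $\Var\ip u{Mu'}\le\varrho^2$ for all unit vectors $u,u'$. Then the Hausdorff distance of the spectra satisfies
\begin{equation}\label{univ}
\p\Big(d_H(\spec M,\spec\tilde M)>C\big(\varrho^{1/3}s^{2/3}+\varrho s\big)\Big)\le ne^{-s},\qquad s\ge1 .
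\end{equation}

\begin{lem}\label{sparsify}
Assume \eqref{hyp}, and normalize $X$ so that $\sigma+\sigma_*\sqrt L=1/2$. There is a Gaussian matrix $X'$ with independent entries, coupled with $X$, with the following properties.
\begin{enumerate}
\item[(i)] $X'$ satisfies \eqref{sparse}, and \eqref{norm} with $\delta=\delta_0/32$.
\item[(ii)] Its parameters satisfy $\sigma'^2\le\sigma^2+1/L$ and $\varsigma'^2\le\varsigma^2+2L^{-20}$.
\item[(iii)] With probability tending to one, $|\lam_1(X)-\lam_1(X')|\le L^{-2}$ and, for every $j$, the eigenvalues $\lam_j(X)$ and $\lam_j(X')$ lie in the same component of $\spec X'+[-2L^{-2},2L^{-2}]$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $X_{ij}=\sqrt{S_{ij}}\,\gamma_{ij}$, and call an entry \emph{weak} if $S_{ij}<L^{-20}$. Define $X'$ by replacing each weak entry by $L^{-10}\zeta_{ij}\gamma_{ij}$, where the $\zeta_{ij}=\zeta_{ji}$ are independent Bernoulli variables with mean $L^{20}S_{ij}$. Making these replacements one at a time gives a chain of at most $n^2$ matrices from $X$ to $X'$. Conditionally on the entries that are not weak, all matrices of the chain have the same mean and covariance.

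In the weak entries, truncate $\gamma_{ij}$ at modulus $L$ and restore its variance. Outside an event of probability $o(1)$, this changes every matrix of the chain by at most $1/n$ in norm. We can then apply \eqref{univ} with $\varrho=2L^{-9}$ and $s=6L$, comparing each matrix with one and the same $\tilde M$. With probability tending to one, all spectra in the chain are within Hausdorff distance $O(L^{-7/3})$ of each other. Consecutive matrices differ by $O(L^{-9})$ in norm. So the $j$-th eigenvalue cannot jump to another component, and (iii) holds.

Given $\zeta$, the matrix $X'$ is Gaussian, with a profile $S'$ such that $\E S'=S$. Let $\bar m=m(E_*+\delta_0/8)$, a bounded vector. By Bernstein's inequality, with probability tending to one,
\[
S'\one\le S\one+1/L,\qquad S'\bar m\le S\bar m+1/L .
\]
Fix a value of $\zeta$ for which these bounds hold and for which (iii) has conditional probability $1-o(1)$. The first bound and \eqref{Q} give (ii). The first bound also gives \eqref{sparse}, since every nonzero entry of $S'$ is at least $L^{-20}$. By Remark \ref{super}, the second bound gives $E_*'\le E_*+\delta_0/8+1/L$. By (iii) and concentration, the medians of $\lam_1(X)$ and $\lam_1(X')$ differ by $o(1)$. Since $t\ge E_*+\delta_0/2$, (i) follows.
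\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{sparsecase} to $X'$. The limit process is simple and has infinitely many points. So, for each fixed $j$, the gaps between the first $j+1$ eigenvalues of $X'$ exceed $4L^{-2}$ with probability tending to one. By (iii), $|\lam_j(X)-\lam_j(X')|\le2L^{-2}$ with probability tending to one. The limiting distribution function of $\lam_1$ is continuous and strictly increasing, so the two medians differ by $o(1/L)$. Hence $\sum_j\delta_{L(\lam_j(X)-t)}$ has the same limit as the process of $X'$. Finally $t\in[c,C]$, so we may assume that $t$ converges, and dividing the points by $t$ only dilates $\pi$. This proves the direct part.

For the converse, dilate $\pi$ so that it is supported in some $[\theta_-,1]$ with $\theta_->0$. Approximate it weakly by measures $\sum_{j\le L}p_j\delta_{\theta_j}$ on this interval. Let $X$ be diagonal, with $\lfloor p_j/\Psi(\sqrt{L\theta_j})\rfloor$ entries of variance $1/(L\theta_j)$ for each $j$, and all other entries zero. This uses at most $n^{1/2+o(1)}$ entries, and
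\[
\sum_i\p(X_{ii}>1+y/L)\longrightarrow\int e^{-\theta y}\pi(d\theta).
\]
Proposition \ref{poisson}, with $w_x=1$ and $N_x=\{x\}$, gives the required limit and shows that $b_n=1+o(1/L)$. Since $\sigma=\sigma_*=O(L^{-1/2})$, condition \eqref{hyp} holds.
\end{proof}

\section{Proof of Theorem \ref{gumbel}}\label{sec:gumbel}

Since $E_*\le2\sigma$ and $\varsigma^2\ge\sigma_*^2/2$, the assumptions imply \eqref{hyp}. Normalize as in Lemma \ref{sparsify} and replace $X$ by $X'$. We are in the setting of Proposition \ref{sparsecase}, with in addition
\[
\sigma\to0,\qquad L\varsigma^2\le t^2/2+o(1).
\]
We only have to identify the rates $\theta_x$.

As $E_*\to0$, \eqref{h} gives $h_i^*=1/t+o(1)$ uniformly in $i$. On $\cR_x$, the first term of \eqref{div} is $O(\sigma^2)=o(1)$. So \eqref{theta} becomes
\[
\theta_x=\frac{\lam^x}{LQ(v^x)}+o(1).
\]
The formula for $\Lambda_n$ shows that the part of $\pi_n$ coming from $\xi_x>y$ is small when $y$ is large. We may therefore replace $\lam^x$ by $t$ here.

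Fix $\alpha<1$. Consider the supremum of $\ip v{Xv}$ over the unit vectors $v$ supported in $B(x,\ell)$ with $LQ(v)\le\alpha t^2/2$. By Lemma \ref{free}, its mean is at most $\E\lam^x\le o(1)$. By Gaussian concentration it exceeds $t$ with probability at most $n^{-1/\alpha+o(1)}$, and the sum of these probabilities over $x$ tends to zero. So, apart from a vanishing part of $\pi_n$,
\[
\alpha\,t^2/2\le LQ(v^x)\le L\varsigma^2\le t^2/2+o(1).
\]
Since $|\pi_n|\to\log2$ and $\alpha$ is arbitrary, we obtain $t\sim\varsigma\sqrt{2L}$, and $\pi_n$ concentrates at $2/t$. By Lemma \ref{sparsify}(ii), the first relation also holds for the original matrix.

Every limit point of $\sum_j\delta_{(2L/t)(\lam_j-t)}$ is thus the Poisson process with intensity $(\log2)e^{-y}dy$, and the whole sequence converges to it. Finally $2L/t\sim a_n$, which completes the proof. \qed

\end{document}
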